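# Exact linear rate and exact step size range of the projected reflected gradient method for strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected reflected gradient method with variable step sizes $\lambda_n$ is considered for an $m$-strongly monotone, $L$-Lipschitz variational inequality in a real Hilbert space. If $\lambda_n\to\lambda>0$, and either $\lambda L\le 5/12$ or $\lambda(L+m)\le 1/2$, the worst-case asymptotic linear rate is shown to be exactly $\frac12\big(1-2\lambda m+\sqrt{1+4\lambda^2m^2}\big)$. If $L\le 8m$, or if there is no constraint, the nonincreasing step sequences that guarantee strong convergence are characterized. They are those with $\sum\lambda_n=\infty$ whose limit is smaller than the positive root of $3L^4\lambda^3+4mL^2\lambda^2-L^2\lambda-2m$. Applications to zeros and fixed points and a numerical example are included.

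**Keywords:** Hilbert Space, Strongly Monotone Mappings, Variational Inequality Problem, Projected Reflected Gradient Method, Linear Convergence.

**2020 Mathematics Subject Classification:** 47H05, 47J20, 47J25, 65K15

## Introduction

Let $H$ be a real Hilbert space and $0<m\le L$. We write $\mathcal M(m,L)$ for the class of *$m$-strongly monotone* and *$L$-Lipschitz* mappings $A:H\to H$, that is, those satisfying

$$\langle Ax-Ay,x-y\rangle\ge m\|x-y\|^2,\qquad \|Ax-Ay\|\le L\|x-y\|\qquad\forall\,x,y\in H.$$

For such a mapping and a nonempty closed convex set $C\subseteq H$, exactly one point $x^*\in C$ solves the variational inequality problem

$$\langle Ax^*,x-x^*\rangle\ge0\qquad\forall\,x\in C.\tag{1}$$

The extragradient method of Korpelevich [6] needs two values of $A$ and two projections per step. Popov [13] removed one of the evaluations, and Malitsky [9] also removed one of the projections. With step sizes $\lambda_n>0$, Malitsky's method reads

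$$x_0,y_0\in H,\qquad x_{n+1}=P_C(x_n-\lambda_nAy_n),\qquad y_{n+1}=2x_{n+1}-x_n.\tag{2}$$

For a constant step $\lambda<(\sqrt2-1)/L$, he proved weak convergence for monotone $A$ and R-linear convergence for strongly monotone $A$. Maingé and Gobinddass [8] treated a variant with varying steps. The bound for convergence was later raised to $1/(2L)$; see the account in [3].

When $C=H$, (2) is Popov's method, also called the optimistic gradient method. Its critical step is $1/(\sqrt3L)$ for monotone mappings (see [11], and [15, 16] for the affine case). The bound $2/(3L)$ appears in [1] under an additional cocoercivity assumption. For $A\in\mathcal M(m,L)$ and general $C$, Shehu [15] recently obtained $\|x_n-x^*\|^2=O((1-\lambda m)^n)$ when $\lambda\le\min\{\frac1{5L},\frac1{32m}\}$.

Our starting point is Theorem 2.1 of Ofoedu, Osigwe, Ibeh and Ezeamama [12]. They fix $m_1\in\,]0,m]$ and take decreasing steps in $]a,b[$, where $0<a<b<\min\{\frac1{4m_1},\frac{\sqrt2}{4L}\}$. They prove strong convergence of (2) through the estimate

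$$\|x_{n+1}-x^*\|^2\le M\gamma^n,\qquad \gamma=\tfrac12\Big(1-4am_1+\sqrt{1+16a^2m_1^2}\Big).\tag{3}$$

We improve both the rate and the step size condition. Let $\lambda^*=\lambda^*(m,L)$ be the unique positive root of

$$3L^4\lambda^3+4mL^2\lambda^2-L^2\lambda-2m=0.\tag{4}$$

As $m/L$ increases from $0$ to $1$, the number $\lambda^*L$ increases from $1/\sqrt3$ to $2/3$.

* Theorem 2.2 gives the exact worst-case asymptotic rate of (2), for all $m\le L$, whenever $\lambda_n\to\lambda>0$ with $\lambda L\le5/12$ or $\lambda(L+m)\le1/2$. This contains the step range of [12] and the constant-step range of [9]. The steps need not be monotone.
* Theorems 3.2 and 3.3 show that $\lambda^*$ is the exact step size threshold if $L\le8m$ or $C=H$. In these cases, nonincreasing steps guarantee convergence if and only if $\sum\lambda_n=\infty$ and $\lim\lambda_n<\lambda^*$.

For constrained problems with $L>8m$ we do not determine the threshold. We prove only that it lies between $2/(4L-m)$ and $\lambda^*$.

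The proofs use the multipliers of Zames and Falb [17], in weighted form [4, 7], and the homotopy argument of Megretski and Rantzer [10]. Related tools were applied to the unconstrained optimistic gradient method in [1, 18]. The defining inequalities of $\mathcal M(m,L)$, written only at the evaluation points, can lose information [14], and the analyses in [2, 5] also use them at the points $x_n$. The new ingredient here is a choice of auxiliary points, obtained by filtering the sequence $\{x_n\}$, for which the estimates become sharp.

## 1 Preliminaries

For $t\in\mathbb C$, let $\rho(t)$ be the largest modulus of a root of

$$r^2-(1-2t)r-t=0.\tag{5}$$

For real $t>0$, $\rho(t)$ is the positive root of $r^2=|1-2t|r+t$. Hence $\rho(t)<1$ for $0<t<2/3$. On $[0,1/2]$ we have

$$\rho(t)=\tfrac12\big(1-2t+\sqrt{1+4t^2}\big).$$

On this interval $\rho$ is strictly decreasing, and $\rho(t)=1/(1+d)$ when $t=d/(1-d^2)$ with $0\le d<1$.

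For $R\ge1$, let $\ell^2_R$ be the Hilbert space of sequences $x=(x_n)_{n\in\mathbb Z}$ in $H$ with inner product $\sum_nR^{2n}\langle x_n,x_n'\rangle$. Mappings of $H$ act on sequences termwise.

The shift $(zx)_n=x_{n-1}$ is $R$ times a unitary operator, and its adjoint is $\bar z=R^2/z$. We therefore treat $z$ as a complex variable on the circle $|z|=R$. A *symbol* is a rational function of $z$ with real coefficients and no pole on this circle. Symbols act as commuting bounded operators on $\ell^2_R$, and

$$\langle\varphi x,\psi x\rangle=\langle\operatorname{Re}(\varphi\bar\psi)x,x\rangle .$$

A symbol that is nonnegative on the circle is a nonnegative operator. A symbol without zeros there is invertible. Throughout, we put

$$v=1-z,\qquad V=|v|^2\in[(R-1)^2,(R+1)^2],\qquad Y=2z-z^2=1-v^2.$$

Thus $(Yx)_n=2x_{n-1}-x_{n-2}$. Computations with symbols use

$$v+\bar v=V+1-R^2,\qquad v^2=(V+1-R^2)v-V.\tag{6}$$

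A symbol $N$ is called *admissible* if its Laurent expansion on the circle has the form $N=h_0-\sum_{j\ne0}h_jz^j$ with

$$h_j\ge0,\qquad \sum_{j\ne0}h_j\le h_0,\qquad\sum_{j\neq0}h_jR^{2j}\le h_0.$$

The next lemma is a weighted Zames–Falb inequality.

**Lemma 1.1.** *Let $g:H\to[0,\infty]$ be convex with $g(0)=0$. Let $x,u\in\ell^2_R$ satisfy $u_n\in\partial g(x_n)$ for all $n$. If $N$ is admissible, then $\langle u,Nx\rangle\ge0$.*

**Proof.** Since $0\le g(x_n)\le\langle u_n,x_n\rangle$, the sum $S=\sum R^{2n}g(x_n)$ is finite and $\langle u,x\rangle\ge S$. Summing the inequalities $\langle u_n,x_n-x_{n-j}\rangle\ge g(x_n)-g(x_{n-j})$ with weights $R^{2n}$ gives $\langle u,x-z^jx\rangle\ge(1-R^{2j})S$. Writing $N=(h_0-\sum h_j)+\sum h_j(1-z^j)$, we obtain

$$\langle u,Nx\rangle\ge\Big(h_0-\sum_{j\ne0} h_jR^{2j}\Big)S\ge0.\qquad\square$$

The lower bounds rest on a lemma of Poincaré–Perron type.

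**Lemma 1.2.** *Let $t_n\in\mathbb C\setminus\{0\}$ and $t_n\to t$, where $|t|\ne1/2$. Then the recurrence*

$$\xi_{n+1}=(1-2t_n)\xi_n+t_n\xi_{n-1},\qquad n\ge1,\tag{7}$$

*has a solution with $|\xi_n|^{1/n}\to\rho(t)$, which is real if the $t_n$ are real. If $\sum|t_{n+1}-t_n|<\infty$, then also $|\xi_n|\ge c\prod_{j<n}\rho(t_j)$ for some $c>0$ and all large $n$.*

**Proof.** If the roots $r,r'$ of (5) had equal moduli, then $(r+r')^2/(rr')=4-4t-1/t$ would lie in $[0,4]$. This forces $|t|=1/2$. So we may assume $|r'|<|r|$, and then $|t|<|r|^2$.

For large $n$, let $r_n$ be the dominant root for $t_n$. It depends analytically on $t_n$ and tends to $r$. The map $\varphi_n(\sigma)=1-2t_n+t_n/\sigma$ fixes $r_n$. For large $n$, these maps have a common Lipschitz constant $\theta<1$ on a small disc about $r$.

Take $k$ large, $\sigma_k=r_k$ and $\sigma_{n+1}=\varphi_n(\sigma_n)$. Then $\sigma_n$ remains in the disc, and

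$$|\sigma_{n+1}-r_{n+1}|\le\theta|\sigma_n-r_n|+|r_{n+1}-r_n|.$$

Thus $|\sigma_n-r_n|$ tends to zero, and it is summable under the additional hypothesis. Put $\xi_{k-1}=1$ and $\xi_n=\sigma_n\xi_{n-1}$ for $n\ge k$. Since $t_n\ne0$, this solution extends backwards, and it has the stated properties. $\square$

Suppose $C=H=\mathbb R$ or $C=H=\mathbb C\cong\mathbb R^2$, and $A$ is multiplication by $\omega\ne0$. Then (2) becomes (7) with $t_n=\lambda_n\omega$, and every solution of (7) in $H$ arises from some $x_0,y_0$.

## 2 Main Result

We first reduce linear convergence to one inequality in $\ell^2_R$.

**Lemma 2.1.** *Let $A\in\mathcal M(m,L)$ and $\lambda_n\to\lambda>0$. Put $\mu=\lambda m$ and $\ell=\lambda L$, and let $R\ge1$ satisfy $R\rho(\mu)<1$. Suppose there are an admissible symbol $N$ and a constant $c>0$ such that*

$$\langle vx+F(Yx),Nx\rangle\ge c\|x\|^2\tag{8}$$

*for all $x\in\ell^2_R$ and all $F\in\mathcal M(\mu,\ell)$ with $F(0)=0$. Then the iterates (2) satisfy $\limsup\|x_n-x^*\|^{1/n}<1/R$. If $C=H$, the symbol $N$ need not be admissible.*

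**Proof.** Translate so that $x^*=0$. Let $g(x)=\lambda\langle A0,x\rangle$ on $C$ and $g=\infty$ elsewhere. By (1), $g\ge0=g(0)$, so $\operatorname{prox}_g$ is nonexpansive and fixes $0$. If $C=H$, then $g=0$.

*Step 1.* Let $F$ be as in the statement. To an input sequence $\varepsilon$ vanishing for $n<0$, associate the *response* $x$, which vanishes for $n<0$ and satisfies

$$x_n=\operatorname{prox}_g\big(x_{n-1}-F(2x_{n-1}-x_{n-2})+\varepsilon_n\big).$$

Equivalently, $vx+F(Yx)+u=\varepsilon$ with $u_n\in\partial g(x_n)$.

Call $F$ *stable* if every finitely supported input has its response in $\ell^2_R$. For such an input we then have $u\in\ell^2_R$, and (8) and Lemma 1.1 give $c\|x\|^2\le\langle\varepsilon,Nx\rangle$. If $C=H$, then $u=0$ and Lemma 1.1 is not needed.

Let $K=\|N\|/c$, and let $\|\cdot\|_{\le n}$ denote the weighted norm over the indices up to $n$. Since $x_n$ does not depend on later inputs, every stable $F$ satisfies

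$$\|x\|_{\le n}\le K\|\varepsilon\|_{\le n}\qquad\text{for every input and every }n.\tag{9}$$

*Step 2: every $F$ is stable.* The mapping $\mu I$ is stable, because its responses to finitely supported inputs eventually satisfy $\|x_n\|\le|1-2\mu|\|x_{n-1}\|+\mu\|x_{n-2}\|$, and $R\rho(\mu)<1$.

The mappings $F_s=(1-s)\mu I+sF$, $0\le s\le1$, belong to $\mathcal M(\mu,\ell)$. Suppose that $F_s$ is stable and $2\ell K\|Y\||s-s'|\le1/2$. The response $x$ of $F_{s'}$ to $\varepsilon$ is the response of $F_s$ to $\varepsilon+(F_s-F_{s'})(Yx)$. By (9), $\|x\|_{\le n}\le2K\|\varepsilon\|_{\le n}$, so $F_{s'}$ is stable. Finitely many such steps reach $s=1$.

*Step 3.* Now take $F=\lambda(A-A0)$, and let $x_n$ be given by (2). For $n\ge2$,

$$\frac{\lambda}{\lambda_{n-1}}(x_n-x_{n-1})+F(2x_{n-1}-x_{n-2})+u_n=0,\qquad u_n\in\partial g(x_n).$$

Let $\hat x_n=x_n$ for $n\ge k$ and $\hat x_n=0$ otherwise. Then $\hat x$ is the response to the input

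$$\varepsilon_n=(1-\lambda/\lambda_{n-1})(v\hat x)_n+\varepsilon'_n\quad(n\ge k),\qquad\varepsilon_n=0\quad(n<k).$$

Here $\varepsilon'$ is supported in $\{k,k+1\}$, and its terms are $O(\|x_{k-1}\|+\|x_{k-2}\|)$ uniformly in $k$.

For large $k$, the first part of the input can be absorbed into the left side of (9). Hence $T_k=\sum_{n\ge k}R^{2n}\|x_n\|^2$ is finite, and $T_k\le K'(T_{k-2}-T_k)$ with $K'$ independent of $k$. So $T_k$ decays geometrically, which proves the lemma. $\square$

### 2.1 Exact rate of convergence for $m$-strongly monotone mappings

**Theorem 2.2.** *Let $C$ be a nonempty closed convex subset of $H$, and let $A\in\mathcal M(m,L)$. Let $\{x_n\}$ be generated by (2), where $\lambda_n\to\lambda>0$ and*

$$\lambda L\le\tfrac5{12}\qquad\text{or}\qquad\lambda(L+m)\le\tfrac12 .$$

*Then*

$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le\rho(\lambda m)=\frac{1-2\lambda m+\sqrt{1+4\lambda^2m^2}}2.$$

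*For every such $m$, $L$ and $\{\lambda_n\}$, equality holds for $C=H=\mathbb R$, $A=mI$ and suitable starting points.*

**Proof.** The last assertion follows from Lemma 1.2.

Put $\mu=\lambda m\le5/12$ and $\ell=\lambda L\le1/2$. Fix $\nu\in\,]0,\mu[$ and write $\nu=d/(1-d^2)$ with $0<d<1$. Then $d<3/8$, and either $\ell\le5/12$ or $\ell\le1/2-d$. Let $R=1+d=1/\rho(\nu)$, so that $R\rho(\mu)<1$. We shall verify (8). The theorem then follows from Lemma 2.1 on letting $\nu\uparrow\mu$.

*Step 1: the multiplier.* Put

$$a=\frac{4d^2(1-2d)}R,\qquad k=2d-a\in\,]0,2d[,$$

and define

$$N=(V+a)Y+\bar v(v+d)^2(v-k)=\bar v\big[av^2+(1+d^2-2dk)v-d^2k\big]+aY.$$

Substituting $v=1-z$ and $\bar v=1-R^2/z$ gives $N=h_0-h_1z-h_{-1}z^{-1}$, where

$$h_1=1+d^2-2dk+aR^2>0,\qquad h_{-1}=R^4(1-k)>0.$$

This Laurent polynomial equals $a+(R^2-1)d^2k>0$ at $z=1$, and $aR^2(2-R^2)>0$ at $z=R^2$. So $N$ is admissible.

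*Step 2: the auxiliary points.* Define

$$E=R(v-k),\qquad J=(V+d)(v-k)-v(1+v).$$

Given $x\in\ell^2_R$ and $F$ as in (8), put

$$y=Yx,\qquad\xi=(v+d)x,\qquad e=E\xi,\qquad p=y+e.$$

Let $G=F-\nu I$, $f=G(y)$ and $h=G(p)-G(y)$. Strong monotonicity of $G$ at the pairs $(p_n,p_{n-1})$ and $(p_n,y_{n-1})$ gives

$$\langle v(f+h),v(y+e)\rangle+d\langle vf+h,vy+e\rangle\ge(\mu-\nu)\big(\|vp\|^2+d\|p-zy\|^2\big).$$

Since $v$, $z$ and $Y$ are invertible, the right side is at least $Rc\|x\|^2$, with $c>0$ independent of $F$ and $x$. The left side equals

$$\langle f,RVy+\bar v(v+d)e\rangle+\langle h,v(\bar v+d)y+(V+d)e\rangle=R\langle f,(N-aY)x\rangle+R\langle h,J\xi\rangle .$$

Here we used $Y=z(1+v)$ and $z(\bar v+d)=-R(v+d)$. As $\langle f,y\rangle\ge0$, it follows that

$$\langle f,Nx\rangle\ge c\|x\|^2-\langle h,J\xi\rangle.\tag{10}$$

Moreover, $\|h+\nu e\|=\|F(p)-F(y)\|\le\ell\|e\|$. So for every $\beta>0$,

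$$\langle h,J\xi\rangle\le\tfrac\ell2\big(\beta\|E\xi\|^2+\beta^{-1}\|J\xi\|^2\big)-\nu\langle E\xi,J\xi\rangle.\tag{11}$$

Next, $vx+F(y)=Px+f$, where

$$P=v+\nu Y=\frac{(v+d)(1-dv)}{1-d^2}.$$

By (6), $|v+d|^2=R(V-d^2)$ and

$$\operatorname{Re}(P\bar Y)=\tfrac12(V-d^2)(V_*-V),\qquad V_*=\frac{1+5d+2d^2}{1-d}.$$

Therefore $\operatorname{Re}(P\bar N)=|v+d|^2\,\Pi$, where

$$\Pi=\frac{(V+a)(V_*-V)}{2R}+\frac{\operatorname{Re}\big[(1-dv)v(\bar v+d)(\bar v-k)\big]}{1-d^2}.$$

Together with (10) and (11), this shows that (8) holds provided that

$$\Psi:=\tfrac\ell2\big(\beta|E|^2+\beta^{-1}|J|^2\big)-\nu\operatorname{Re}(E\bar J)-\Pi\le0\qquad\text{on }|z|=R.$$

*Step 3: reduction to two points.* By (6), $J=(d^2+3d-1)v+(1-k)V-dk$. The symbol $|E|^2$ is affine in $V$. The symbols $|J|^2$, $\operatorname{Re}(E\bar J)$ and $\Pi$ are quadratic in $V$, with respective leading coefficients

$$(1-k)(3d+d^2-k)>0,\qquad\tfrac12R(1-k),\qquad-\tfrac12\nu R(1-k).$$

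The last two contributions cancel in $\Psi$, so $\Psi$ is convex in $V$. It suffices to check the endpoints, which correspond to $v=2+d$ and $v=-d$.

*Step 4: the point $v=2+d$.* Let $q=Ra-d^2=3d^2-8d^3\in[0,\frac1{16}]$. At this point $E$ and $J$ take the values

$$E_1=2+d+q,\qquad J_1=2+d+(4+d)q.$$

We choose $\beta=J_1/E_1$, so that $1\le\beta\le1+\frac32q$. Then

$$\Psi=(\ell-\nu)E_1J_1-(\tfrac12-\nu)N/R,\qquad N/R=(1-d)(2+d)^2+4(2+d)q-(3+d)a.$$

Using $(4+d)q\le1$ and $(3+d)a\le(3-d)(d^2+q)$, we get

$$E_1J_1\le B_1:=(2+d)^2+11Rq,\qquad N/R\ge B_2:=4-6d^2+5Rq.$$

Since $B_1\ge B_2$ and $d\le\nu\le\ell\le\frac12$, we have

$$-\Psi\ge(\tfrac12-d)B_2-(\ell-d)B_1.$$

If $\ell\le\frac12-d$, the right side is at least

$$2d+\tfrac92d^2+8d^3-Rq(3-17d)\ge2d-\tfrac92d^2>0.$$

If $\ell\le\frac5{12}$, it is at least

$$\frac{4-20d-68d^2+425d^3-160d^4-576d^5}{12}=\frac{13+71s+s^2(403-95s-220s^2-36s^3)}{768},$$

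where $s=4d-1\in[-1,\frac12]$. The expression in parentheses is at least $131$, and $71^2<4\cdot13\cdot131$. So $\Psi<0$ in both cases.

*Step 5: the point $v=-d$.* Here $E=-d\sigma$ and $J=d\tau$, where $\sigma=3-d+8d^2$ and $\tau=1-d-d\sigma$. Also,

$$\frac{4(1-d^2)}{d^2}\,\Pi=\frac{2(5-7d)(1+5d+d^2+d^3)}{1+d}\ge2(5-7d)(1+4d-3d^2)=:B_3.$$

Using $\ell\le\frac12$ and $1\le\beta\le1+\frac32q$, we obtain

$$\begin{aligned}
\frac{4(1-d^2)}{d^2}\,\Psi&\le(1-d^2+\tfrac32q)\sigma^2+\tau^2+4d\sigma\tau-B_3\\
&=(1+\tfrac12d^2-12d^3)\sigma^2+(1-d)^2+2d(1-d)\sigma-B_3\\
&=-d\Big[(24d^2-3d-1)^2+d^4(768d^2-224d+20)+\big(27-\tfrac{277}2d+190d^2-\tfrac12d^3\big)\Big].
\end{aligned}$$

The quadratic $768d^2-224d+20$ has negative discriminant. The last term in the square brackets is at least $27-139d+189d^2$, which also has negative discriminant. Hence $\Psi<0$ at this point too, and (8) is proved. $\square$

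**Remark 2.3.** The factor $\rho(\lambda m)$ is strictly smaller than the factor $\sqrt\gamma$ given by (3). Indeed, write $\lambda m=d/(1-d^2)$ and $\delta=2d+d^2<1$. The decreasing function $t\mapsto\frac12(1-2t+\sqrt{1+4t^2})$ takes the value $\rho(\lambda m)^2=1/(1+\delta)$ at $t=\delta/(1-\delta^2)>2\lambda m$. It takes the value $\gamma$ at a point not exceeding $2\lambda m$.

## 3 Exact Step Size Result

In this section $R=1$. Thus $V\in[0,4]$, and (6) gives

$$|Y|^2=1+2V,\qquad\operatorname{Re}(v\bar Y)=\tfrac12V(1-V).\tag{12}$$

The root of (4) has the parametrization

$$(\lambda^*L)^2=\frac U{2U+1},\qquad2\lambda^*m=\frac{U(U-1)}{2U+1},\qquad\frac mL=\frac{U-1}2\sqrt{\frac U{2U+1}}.\tag{13}$$

The last equation defines $U\in\,]1,4]$ as a continuous increasing function of $m/L$. At $U=7/5$ it gives $(m/L)^2=7/475<1/64$. Hence $L\le8m$ implies $U>7/5$.

**Lemma 3.1.** *Let $w=w_0+w_1V$ with $w_0,w_1>0$, let $X$ be a symbol without zeros on the unit circle, and put $N=w/X$. Let $F\in\mathcal M(\mu,\ell)$ with $F(0)=0$. Then, for $x\in\ell^2_1$ and $p=X^{-1}x$,*

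$$2\langle vx+F(Yx),Nx\rangle\ge-\langle\Phi p,p\rangle,\qquad\Phi=w^2-2\mu w+\ell^2|1-YX|^2-2w\operatorname{Re}(vX).$$

**Proof.** We have $Nx=wp$ and $\langle vx,wp\rangle=\langle w\operatorname{Re}(vX)p,p\rangle$. Strong monotonicity gives

$$\langle F(p),wp\rangle=w_0\langle F(p),p\rangle+w_1\langle vF(p),vp\rangle\ge\mu\langle wp,p\rangle.$$

Lipschitz continuity gives

$$2\langle F(Yx)-F(p),wp\rangle\ge-\ell^2\|(YX-1)p\|^2-\|wp\|^2.$$

Combining these relations proves the lemma. $\square$

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of $H$, let $A\in\mathcal M(m,L)$, and let $\lambda_n\to\lambda>0$. The sequence (2) converges R-linearly to $x^*$ in each of the following cases:*

(a) *$C=H$ and $\lambda<\lambda^*(m,L)$;*

(b) *$L\le8m$ and $\lambda<\lambda^*(m,L)$;*

(c) *$\lambda<2/(4L-m)$.*

**Proof.** In each case $\lambda m<2/3$, so $\rho(\lambda m)<1$. By Lemma 2.1 it suffices to prove (8) with $R=1$, where $N$ must be admissible in cases (b) and (c).

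*Case (c).* Take $\mu=\lambda m$, $\ell=\lambda L$, $X=1$ and $w=w_0+\ell V$. Then $N=w$ is admissible, and

$$\Phi=w\big((2\ell-1)V-2\mu\big)+w_0^2.$$

By hypothesis, $(2\ell-1)V-2\mu\le-\eta$ on $[0,4]$ for some $\eta>0$. With $w_0=\eta/2$ we get $\Phi\le-\eta^2/4$, and (8) follows from Lemma 3.1.

*A reduction for (a) and (b).* Choose $m'<m$ so close to $m$ that $\lambda\le\lambda':=\lambda^*(m',L)$. Let $U\in\,]1,4[$ correspond to $(m',L)$ in (13). In case (b) we may also assume $U>7/5$. For the rest of the proof, put

$$W=2U+1,\qquad\ell=\lambda'L=\sqrt{U/W},\qquad\mu=\lambda'm'=\frac{U(U-1)}{2W}.$$

It is enough to find $w$ and $X$ as in Lemma 3.1 such that, for these values,

$$\Phi\le0\qquad\text{and}\qquad\operatorname{Re}(vX)\ge0.\tag{14}$$

To see this, let $F\in\mathcal M(\lambda m,\lambda L)$ with $F(0)=0$, and put $\theta=\lambda/\lambda'\le1$. Lemma 3.1, applied to $F/\theta\in\mathcal M(\lambda'm,\ell)$, gives

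$$\begin{aligned}\langle vx+F(Yx),Nx\rangle&=\theta\langle vx+\theta^{-1}F(Yx),Nx\rangle+(1-\theta)\langle w\operatorname{Re}(vX)p,p\rangle\\&\ge\lambda(m-m')w_0\|p\|^2 .\end{aligned}$$

This implies (8), because $x=Xp$.

Put $M=Y+wv/\ell^2$. Completing the square in $X$ with the help of (12), we find

$$(1+2V)\Phi=\ell^2\big|(1+2V)X-\bar M\big|^2-\frac wU(V-U)(w-UV-2\mu).\tag{15}$$

*Case (a).* Take $w=2\mu+UV$ and $X=\bar M/(1+2V)$. Then $\Phi=0$ by (15). Since $w/\ell^2\ge V$,

$$\operatorname{Re}(v\bar M)=\tfrac12V(1-V)+wV/\ell^2>0\qquad\text{for }V>0.$$

Also $X=1$ at $V=0$. So $X$ has no zeros on the circle, and (14) holds.

*Case (b).* Put

$$\alpha=8U^2+8U+3,\qquad\beta=8U^2+U+2,\qquad D=16U^2+16U-9,$$

and choose

$$w=\frac{U+DV}{8W},\qquad X=\frac{\alpha-\beta\bar z+3\bar z^2}{4W}=\frac{U+1+(2U^2+U-1)\bar v+\frac34(\bar v^2-U\bar v+U)}W .$$

By (6),

$$\operatorname{Re}(vX)=\frac{V(16U^2+9U-4+3V)}{8W}\ge0.$$

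At $V=U$ we have $\bar v^2=U\bar v-U$ and $w=U^2+2\mu=\ell^2(2U^2+2U-1)$. Consequently $WX=\bar M$ there. The first term on the right of (15) is thus a polynomial in $V$ that is nonnegative on $[0,4]$ and vanishes at the interior point $U$. It is therefore divisible by $(V-U)^2$. The second term is also divisible by $(V-U)^2$, and hence so is $\Phi$.

The symbol $\Phi$ is a cubic in $V$. Its constant and leading coefficients are, respectively,

$$\frac{U^2}{W^2}\Big(\frac1{64}-\frac{U-1}8+\frac U{16W}\Big)\qquad\text{and}\qquad\frac{3U\alpha}{8W^3}-\frac{3D}{32W^2}.$$

These determine the remaining linear factor, and we obtain

$$\Phi=-\frac{16U^2-14U-9}{64W^3}\,(V-U)^2(1+6V).$$

Since $16U^2-14U-9>0$ for $U\ge7/5$, (14) holds.

It remains to show that $X$ has no zeros on the circle and that $N$ is admissible. The polynomial

$$\beta^2-12\alpha=64U^4+16U^3-63U^2-92U-32$$

has exactly one positive root and is positive at $7/5$. Hence

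$$\alpha-\beta\bar z+3\bar z^2=\alpha(1-q_1\bar z)(1-q_2\bar z),\qquad q_1,q_2>0,\quad q_1+q_2=\beta/\alpha<1.$$

So $X$ does not vanish on the circle, and $1/X$ is a positive multiple of $\sum_{j\ge0}f_j\bar z^j$, where

$$f_{-1}=0,\qquad f_0=1,\qquad f_{j+1}=(q_1+q_2)f_j-q_1q_2f_{j-1}.$$

As $V=2-z-\bar z$, the symbol $N$ is a positive multiple of

$$-z-\sum_{j\ge0}t_j\bar z^j,\qquad t_j=f_{j-1}+f_{j+1}-(2+U/D)f_j.$$

Clearly $t_0<0$. Since $328U-64U^2\ge288$ on $[7/5,4]$,

$$\begin{aligned}D\alpha^2t_1&=D\big((\alpha-\beta)^2-3\alpha\big)-U\alpha\beta\\&=-64U^5+328U^4+192U^3-532U^2-44U+72\\&\ge480U^3-532U^2-44U+72\ \ge\ 140U^2-44U+72>0.\end{aligned}$$

The recurrence gives $t_{j+1}-q_2t_j=q_1^j(t_1-q_2t_0)>0$, so $t_j>0$ for all $j\ge1$. Finally, $N>0$ at $z=1$. Thus $N$ is admissible. $\square$

For nonincreasing steps, the setting of [12], we obtain a characterization.

**Theorem 3.3.** *Let $0<m\le L\le8m$, and let $\{\lambda_n\}$ be a nonincreasing sequence of positive numbers. The following are equivalent:*

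1. *For every $H$, every nonempty closed convex $C\subseteq H$, every $A\in\mathcal M(m,L)$ and all $x_0,y_0\in H$, the sequence (2) converges strongly to $x^*$.*
2. *$\sum\lambda_n=\infty$ and $\lim\lambda_n<\lambda^*(m,L)$.*

*If statement 1 is restricted to $C=H$, the equivalence holds for all $0<m\le L$.*

**Proof.** Let $\lambda=\lim\lambda_n$.

*2 implies 1.* For $\lambda>0$ this is Theorem 3.2. For $\lambda=0$ we adapt the estimate of [9, 12], which needs no restriction on $L/m$.

Assume $x^*=0$ and put $G=A-A0$. Let $g=\langle A0,\cdot\rangle$ on $C$ and $g=\infty$ elsewhere. For $n\ge 1$, write $g_n=g(x_n)\ge0$, $\Delta_n=x_n-x_{n-1}$ and $e_n=x_n-y_{n-1}$. Then

$$u_n:=-\Delta_n/\lambda_{n-1}-Gy_{n-1}\in\partial g(x_n),\qquad e_{n+1}=\Delta_{n+1}-\Delta_n.$$

For $n\ge2$, three subgradient inequalities give $\langle u_{n+1},x_{n+1}\rangle-\langle u_n,e_{n+1}\rangle\ge2g_n-g_{n-1}$. We multiply by $2\lambda_n$, expand, and use $\lambda_n\le\lambda_{n-1}$ and $y_n-y_{n-1}=\Delta_n+e_n$. The result is

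$$\begin{aligned}\|x_{n+1}\|^2&+\frac{\lambda_n}{\lambda_{n-1}}\big(\|\Delta_n\|^2+\|e_{n+1}\|^2\big)+2m\lambda_n\|y_n\|^2+4\lambda_ng_n\\&\le\|x_n\|^2+2\lambda_ng_{n-1}+L\lambda_n\big(\|\Delta_n\|^2+\|e_n\|^2+2\|e_{n+1}\|^2\big).\end{aligned}$$

Set $\Gamma_n=\|x_n\|^2+2L\lambda_{n-1}\|e_n\|^2+4\lambda_{n-1}g_{n-1}$, and note that $2\|y_n\|^2\ge\|x_n\|^2-2\|\Delta_n\|^2$. As soon as $\lambda_{n-1}\le1/(4L)$, we obtain

$$\Gamma_{n+1}\le(1-m\lambda_n)\|x_n\|^2+L\lambda_n\|e_n\|^2+2\lambda_ng_{n-1}\le(1-m\lambda_n)\Gamma_n.$$

Since $\sum\lambda_n=\infty$, it follows that $\Gamma_n\to0$.

*1 implies 2.* The examples below have $C=H$ and work for all $0<m\le L$.

Suppose $\sum\lambda_n<\infty$. Take $A=mI$ on $\mathbb R$. Since $\rho(m\lambda_n)\ge1-m\lambda_n$, Lemma 1.2 gives iterates that eventually stay away from $x^*=0$.

Suppose $\lambda\ge\lambda^*$. Let $A$ be multiplication by $\omega=m+i\sqrt{L^2-m^2}$ on $\mathbb C\cong\mathbb R^2$. Then $A\in\mathcal M(m,L)$ and $x^*=0$. For $|z|=1$, the number $1/z$ solves (5) exactly when $t=-v/Y$. By (12), such a $t$ satisfies

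$$|t|^2=\frac V{1+2V},\qquad2\operatorname{Re}t=\frac{V(V-1)}{1+2V},$$

and conjugate values of $z$ give conjugate values of $t$. Comparing with (13), we see that, for $t=s\omega$ with $s>0$, equation (5) has a root of modulus one if and only if $s=\lambda^*$.

The product of the roots has modulus $sL$, so $\rho(s\omega)>1$ for large $s$. By continuity, $\rho(s\omega)\ge1$ for all $s\ge\lambda^*$, and in particular for every $s=\lambda_n$. The sequence $t_n=\lambda_n\omega$ has bounded variation, and its limit has modulus greater than $1/2$. Lemma 1.2 again gives iterates that eventually stay away from $0$. $\square$

## 4 Applications

### 4.1 Zeros of strongly monotone mappings and fixed points of strong pseudocontractions

When $C=H$, the solution of (1) is the zero of $A$. If $A=I-T$, it is the fixed point of the strongly pseudocontractive mapping $T$. The preceding theorems therefore give the following result, with no restriction on $L/m$.

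**Corollary 4.1.** *Let $T:H\to H$ satisfy $I-T\in\mathcal M(m,L)$, let $x^*$ be its fixed point, and let*

$$x_0,y_0\in H,\qquad x_{n+1}=x_n-\lambda_n(I-T)y_n,\qquad y_{n+1}=2x_{n+1}-x_n.$$

*If $\lambda_n\to\lambda\in\,]0,\lambda^*[$, then $x_n\to x^*$ R-linearly. If, in addition, $\lambda L\le5/12$ or $\lambda(L+m)\le1/2$, the worst-case asymptotic factor is exactly $\rho(\lambda m)$. A nonincreasing positive sequence $\{\lambda_n\}$ yields $x_n\to x^*$ for all $H$, all such $T$ and all starting points if and only if $\sum\lambda_n=\infty$ and $\lim\lambda_n<\lambda^*$.*

**Proof.** Apply Theorems 2.2, 3.2(a) and 3.3 with $C=H$ and $A=I-T$. $\square$

## 5 Numerical Example

Solving (4) gives the following thresholds.

| $L/m$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| $\lambda^*L$ | 0.6667 | 0.6465 | 0.6255 | 0.6076 |

The mapping $A(x,y)=(2x+1-y,\ x+2y)$ used in [12] has $m=2$ and $L=\sqrt5$. For these constants, the theorem of [12] requires steps below $\sqrt2/(4L)\approx0.158$. Equation (4) becomes $75\lambda^3+40\lambda^2-5\lambda-4=0$, so $\lambda^*\approx0.2968$. By Theorem 3.2, every constant step below $\lambda^*$ gives linear convergence on every nonempty closed convex set $C$.

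No choice of parameters in (3) gives a factor $\sqrt\gamma$ below $2^{-1/4}\approx0.841$, because $am_1<1/4$. Theorem 2.2 with $\lambda=5/(12\sqrt5)$ gives the factor $\rho(\lambda m)\approx0.751$. For this step size, that factor is optimal over $\mathcal M(2,\sqrt5)$.
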